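# Deep Convolutional Neural Tangent Kernels Compare Histograms of Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Tangent Kernel of a deep fully connected ReLU network forgets the angle between its inputs, and the known large-depth limits of its convolutional counterpart (CNTK) are also degenerate. We show that the standard ReLU-CNTK has an explicit, non-degenerate limit when the resolution grows along with the depth. For generic scenes sampled on a $d\times d$ grid and depths $d^{2/3}\ll L=O(d^2)$, the CNTK with global average pooling is asymptotic to a constant times $d^{2/3}\iint|a-b|^{-2/3}\,d\mu(a)\,d\mu'(b)$. Here $\mu,\mu'$ are the histograms of log-brightness gradients of the two images after a Gaussian blur. Hence one blur and one histogram give a deterministic feature map with vanishing relative error. We also prove a non-asymptotic formula for individual pairs of pixels in arbitrary images of bounded contrast, compute the transition at $L\asymp d^{2/3}$, and find the limit for random textures, where the kernel grows as $L^{2/3}$.

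## 1 Introduction

Gradient descent on an infinitely wide network performs regression with the Neural Tangent Kernel (NTK) [JGH18]. For convolutional networks the corresponding kernel is the CNTK of [ADH+19]. Zandieh [Zan21] writes both kernels, for the ReLU activation, as recursions in the arc-cosine kernels, and uses these recursions to sketch them.

The fully connected recursion depends only on the angle between the inputs. Zandieh observes that at large depth its graph has a *knee shape*: it is flat except for a sharp rise where the inputs are nearly parallel. No such picture is available for the CNTK. Its recursion runs over all $d^4$ pairs of pixels of two $d\times d$ images, and the runtime of its sketch carries a factor $L^{11}$ at depth $L$. Neither tells us which properties of the images are being compared.

**Problem Definition.** What does the ReLU-CNTK $\Theta^{(L)}_{cntk}$ compute when the network is deep and the images are large? We seek an explicit kernel $\mathcal H$, involving no recursion over layers, such that
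$$\Theta^{(L)}_{cntk}(y,z)=(1+o(1))\cdot\mathcal H(y,z)\qquad\text{as }L,d\to\infty .$$
The architecture, activation and initialization are those of [ADH+19, Zan21], and none of them is rescaled with depth.

### 1.1 Overview of Techniques and Contributions

For a fixed scene sampled at increasing resolution, the answer depends on the depth as follows.

| Depth | Order of $\Theta^{(L)}_{cntk}$ | Limit |
|---|---|---|
| $1\ll L\ll d^{2/3}$ | $L$ | does not depend on gradients (Theorem 4) |
| $L\asymp d^{2/3}$ | $L$ | compares gradients through an explicit bounded profile (Theorem 4) |
| $d^{2/3}\ll L\ll d^2$ | $d^{2/3}$ | Riesz kernel between gradient histograms (Theorem 2) |
| $L\asymp d^2$ | $d^{2/3}$ | the same, after a Gaussian blur (Theorem 2) |

In the last two regimes the kernel is color-blind to leading order, and Theorem 3 gives a deterministic feature map for it. Theorem 1 is a quantitative version for a single pair of pixels and needs no model of the images. Theorem 5 treats images with independent pixels.

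Informally, the mechanism is the following. The CNTK normalizes each layer by the patch norms of the two images. Where these norms have different logarithmic slopes, even patches of the same hue fail to be parallel. Each convolution therefore lowers the correlation by a small defect $S$, proportional to the squared difference of the slopes. Each ReLU raises a correlation $\cos\theta$ by about $\theta^3/(3\pi)$, so the two effects balance at $\theta=(3\pi S)^{1/3}$. The backward signal shrinks by a factor $1-\theta/\pi$ per layer, and only the top $\pi/\theta$ or so layers contribute to the kernel.

The proofs use an $L^1$ comparison between the full recursion and a scalar one, along a random walk through the layers. The main difficulty is that the limit is singular. Pixel pairs with nearly equal gradients can contribute as much as $L$, far more than a typical pair. We control them with a tail bound that needs the defect to be large only at most points of the walk, and with a geometric estimate on how often two gradient fields nearly agree.

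All results concern the leading order of the kernel. Regression with very little regularization may still use lower-order terms.

### 1.2 Related Work

The closest results let the depth grow while the input size stays fixed. For fully connected ReLU networks, the normalized NTK of non-parallel inputs tends to $1/4$ [HDR19, HWTZ20]. Hayou, Doucet and Rousseau [HDR19] also obtain a degenerate limit for convolutional networks, assuming in the critical case that the first-layer covariances do not depend on position. Xiao et al. [XBS+18, XPS20] expand around data-independent fixed points and describe how spatial information decays. Non-degenerate deep limits have been obtained by rescaling residual branches [HCH+21] or by changing the initialization [LCRN22]. Joint scaling of depth and *width* is studied numerically in [MEKS26]. We know of no earlier identification of the limit under joint scaling of depth and resolution.

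The diffusive spread of signals in convolutional networks is well known [LLUZ16, TOD+23]. Our scalar comparison map also describes fully connected networks with dropout, where noise moves the fixed point of the correlation below one [SGGS17, PBKK18]. Here the images themselves play the role of the noise. The $L^1$ comparison and the random walk representation are discrete forms of standard tools for semilinear heat equations.

Gradient histograms are classical image descriptors [DT05], and kernels that match gradients were designed by hand in [BRF10, MKHS14]. In our setting such a kernel is produced by depth. The sketches of [Zan21, ZHA+21] are randomized and aim at worst-case inputs. Our feature map is deterministic, and its guarantee is asymptotic.

## 2 Preliminaries and Notations

An image $y\in\mathbb R^{d\times d\times c}$ has pixels $y_u\in\mathbb R^c$. We use circular padding, so $y$ is a $d$-periodic function of $u\in\mathbb Z^2$. Throughout, images have *bounded contrast*: for a fixed $\Lambda\ge1$,
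$$\Lambda^{-1}\le\|y_u\|^2\le\Lambda\qquad\text{for all }u .$$
We call $\|y_u\|$ the brightness of a pixel and $y_u/\|y_u\|$ its hue.

The filter size $q\ge3$ is odd, and $\mathcal B=\{-\frac{q-1}2,\dots,\frac{q-1}2\}^2$. We use the constants
$$\varsigma^2=\frac{q^2-1}{12},\qquad \chi=\frac{\varsigma}{\sqrt2},\qquad c_q=\Big(\frac{8\pi^2}{q^2-1}\Big)^{1/3}.$$
The first is the variance of each coordinate of a uniform point of $\mathcal B$.

The averaging operator is $(A\phi)(u)=q^{-2}\sum_{a\in\mathcal B}\phi(u+a)$. It also acts on functions of pixel pairs $x=(u,u')$, with $x+a:=(u+a,u'+a)$. For functions on $\mathbb Z^2$, $\nabla$ is the vector of forward differences. Implied constants depend only on $q$ and $\Lambda$, except that in results about fixed scenes or pixel distributions they may depend on these too.

### 2.1 ReLU-CNTK

The arc-cosine kernels [CS09] are $\kappa_0(\alpha)=1-\frac1\pi\arccos\alpha$ and $\kappa_1(\alpha)=\frac1\pi\sqrt{1-\alpha^2}+\alpha\kappa_0(\alpha)$. They satisfy $\kappa_1'=\kappa_0$.

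**Definition 2.1 (ReLU-CNTK).** Let $y,z$ be images and let $x=(u,u')$ range over pixel pairs.

1. Put $e_0(u)=\|y_u\|^2$ and $f_0(u')=\|z_{u'}\|^2$. For $h\ge0$, let $e_h=A^he_0$, $f_h=A^hf_0$ and $m_h(x)=\sqrt{e_h(u)f_h(u')}$.
2. Put $\Gamma_0(x)=\langle y_u,z_{u'}\rangle$ and $B_0=0$. For $h\ge1$, let
$$\rho_h=\frac{A\Gamma_{h-1}}{m_h},\qquad \Gamma_h=m_h\,\kappa_1(\rho_h),\qquad B_h=\kappa_0(\rho_h)\,AB_{h-1}+\Gamma_h .$$
3. The kernel before pooling is $\Pi^{(L)}=B_L-\Gamma_L$. The kernel with global average pooling is $\Theta^{(L)}_{cntk}(y,z)=d^{-4}\sum_x\Pi^{(L)}(x)$.

This is Definition 4.1 of [Zan21], where $N^{(h)}(y)=q^2e_h$ and $\Pi^{(h)}=q^2AB_h$ for $h<L$.

## 3 Deep CNTK Before Pooling

**Definition 3.1 (Gradient field).** The gradient field of $y$ at depth $h$ is $g^y_h=\nabla e_h/(2e_h)$, and likewise $g_h^z=\nabla f_h/(2f_h)$. For $x=(u,u')$ we write $g_h(x)=g_h^y(u)-g_h^z(u')$.

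Thus $g^y_h$ is a discrete logarithmic gradient of the blurred brightness $\sqrt{e_h}$.

**Theorem 1.** *For all images $y,z$, every depth $L\ge2$, and every pixel pair $x$ with $g:=|g_L(x)|\ge L^{-3/4}\log^3L$,*
$$\Pi^{(L)}(x)=c_q\cdot\frac{m_L(x)}{g^{2/3}}\cdot\Big(1+O\Big(\frac{\log^4L}{Lg^{4/3}}\Big)\Big).$$

The proof is in Appendix B. The bound is uniform in the image size and the number of channels, and the hues enter only the error term. One always has $g=O(L^{-1/2})$. This order is attained, for example, when $u$ lies near a straight brightness edge and $u'$ lies in a flat region. The relative error is then $O(L^{-1/3}\log^4L)$.

## 4 Deep CNTK with Global Average Pooling

A *scene* is a map $Y:\mathbb T^2\to\mathbb R^c$ on the unit torus with $\Lambda^{-1}\le\|Y\|^2\le\Lambda$. Its image at resolution $d$ is $y_u=Y(u/d)$. In the same way, $z$ denotes the image of a scene $Z$.

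### 4.1 Gradient Histograms

**Definition 4.1 (Gradient histogram).** Let $t\ge0$. Suppose the energy $E^Y=\|Y\|^2$ is Riemann integrable, and is $C^4$ if $t=0$.

1. Let $E^Y_t$ be the convolution of $E^Y$ with $\mathcal N(0,tI_2)$, and let $\mathbf g^Y_t=\nabla\log\sqrt{E_t^Y}$.
2. The *gradient histogram* of $Y$ is the measure on $\mathbb R^2$ given by
$$\mu^Y_t(U)=\int_{\mathbb T^2}\mathbf 1\{\mathbf g_t^Y(\zeta)\in U\}\sqrt{E^Y_t(\zeta)}\,d\zeta .$$
3. The scene is *regular at $t$* if $J=\det\nabla\mathbf g_t^Y$ and $\nabla J$ have no common zero.

Regularity is generic (Lemma 9). For $t>0$ the scene may have edges, and for every $t$ its hues are arbitrary.

**Theorem 2.** *Let $d\to\infty$ with $L/d^{2/3}\to\infty$ and $\varsigma^2L/d^2\to t\in[0,\infty)$. If the scenes $Y$ and $Z$, possibly equal, are regular at $t$, then*
$$\frac{\Theta^{(L)}_{cntk}(y,z)}{d^{2/3}}\ \longrightarrow\ c_q\iint\frac{d\mu_t^Y(a)\,d\mu_t^Z(b)}{|a-b|^{2/3}}\ \in(0,\infty).$$

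This is proved in Appendix C. Some regularity is needed. If $y=z$ consists of vertical stripes, then every pair in a common column contributes $(L-1)m_L(x)$. The kernel is then $\Omega(L/d)$, which far exceeds $d^{2/3}$ when $L\asymp d^2$.

The function $|a-b|^{-2/3}$ is a positive mixture of Gaussian kernels, so it is strictly positive definite on signed measures of finite energy. Consequently,
$$d^{-2/3}\big(\Theta^{(L)}_{cntk}(y,y)+\Theta^{(L)}_{cntk}(z,z)-2\Theta^{(L)}_{cntk}(y,z)\big)\to0\quad\Longleftrightarrow\quad\mu_t^Y=\mu_t^Z .$$
The gradient histogram is therefore exactly the information that the limit retains.

**Remark.** The proof of Theorem 3 in [Zan21] passes from additive to relative error through the inequality $\Theta^{(L)}_{cntk}\ge\frac{L-1}9d^{-4}\sum_xm_L(x)$. Theorem 2 shows that this inequality fails at large depth. We do not use the sketching guarantees of that paper.

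### 4.2 Histogram Features

**Definition 4.2 (Histogram features).** Given $\delta,Q>0$, let $\mathcal G=\delta\mathbb Z^2\cap[-Q,Q]^2$. Let $\mathbf M$ be the positive definite matrix with entries $(|a-b|^2+\delta^2)^{-1/3}$ for $a,b\in\mathcal G$. For an image $y$:

1. Compute $e_L=A^Le_0$ by the FFT.
2. For each pixel $u$, add the weight $d^{-2}\sqrt{e_L(u)}$ to the point of $\mathcal G$ nearest to $d\cdot g_L^y(u)$. Call the resulting vector $H(y)$.
3. Output $\Psi(y)=\sqrt{c_q}\,d^{1/3}\,\mathbf M^{1/2}H(y)$.

**Theorem 3.** *Let $L$ and $t$ be as in Theorem 2, and fix finitely many scenes that are regular at $t$. For every $\epsilon\in(0,1)$ there is a grid $\mathcal G$ of size $s^*=O(\epsilon^{-12/5})$ such that:*

1. *For all large $d$ and all images $y,z$ of these scenes, $\langle\Psi(y),\Psi(z)\rangle\in(1\pm\epsilon)\cdot\Theta^{(L)}_{cntk}(y,z)$.*
2. *Given $\mathbf M^{1/2}$, the vector $\Psi(y)$ is computed in $O(d^2(c+\log d)+(s^*)^2)$ arithmetic operations.*

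The proof is in Appendix C. For comparison, Definition 2.1 takes $\Omega(Ld^4)$ operations per pair of images.

### 4.3 The Knee of the CNTK

Gradients first become visible at depth $d^{2/3}$. At this depth the kernel still remembers whether two hues are equal.

**Definition 4.3 (Knee profiles).** Let $\psi_{\ne}$ and $\psi_=$ be the solutions of $\psi'=1-\psi^3$ on $(0,\infty)$ with $\psi_{\ne}(0+)=0$ and $\psi_=(0+)=+\infty$. For $*\in\{\ne,=\}$, let
$$\mathcal K_*(s)=\frac{\psi_*(s)-s\,\psi_*'(s)}{3s\,\psi_*(s)^3},$$
extended continuously by $\mathcal K_{\ne}(0)=1/4$ and $\mathcal K_=(0)=1$.

**Theorem 4.** *Let $Y,Z$ be scenes that are $C^1$ on an open set of full measure. Let $L,d\to\infty$ with $L/d^{2/3}\to\lambda\in[0,\infty)$. Then*
$$\frac{\Theta^{(L)}_{cntk}(y,z)}L\to\iint\|Y(\zeta)\|\,\|Z(\zeta')\|\ \mathcal K_*\Big(\frac\lambda{3c_q}\big|\nabla\log\|Y\|(\zeta)-\nabla\log\|Z\|(\zeta')\big|^{2/3}\Big)\,d\zeta\,d\zeta',$$
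*where $*$ is $=$ if $Y(\zeta)$ and $Z(\zeta')$ have the same hue, and $\ne$ otherwise.*

See Appendix D for the proof. The values $1/4$ and $1$ are the two levels of the fully connected knee. As $s\to\infty$, both profiles are asymptotic to $1/(3s)$, which matches Theorem 2.

### 4.4 Random Textures

In pure noise, the gradients are the fluctuations that survive blurring. This gives a different exponent.

**Theorem 5.** *Let $y$ and $z$ each have i.i.d. pixels from a fixed distribution, with $z$ either independent of $y$ or equal to $y$. Put $\bar e=\mathbb E\|y_u\|^2$ and $\nu_y=\operatorname{Var}(\|y_u\|^2)/\bar e^2$, and define $\bar f,\nu_z$ likewise. If $\nu_y+\nu_z>0$, $L\to\infty$ and $d\ge L^2$, then in probability*
$$\frac{\Theta^{(L)}_{cntk}(y,z)}{L^{2/3}}\ \longrightarrow\ 2\pi\,\Gamma(2/3)\,\sqrt{\bar e\bar f}\,\Big(\frac{q^2-1}{9(\nu_y+\nu_z)}\Big)^{1/3},$$
*where $\Gamma(\cdot)$ is Euler's function.*

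This is proved in Appendix E.

## A ReLU-CNTK: Defect and Main Properties

Appendices A and B apply to all bounded-contrast images on $\mathbb Z^2$, periodic or not.

Define the *defect* $S_h=1-Am_{h-1}/m_h$ for $h\ge1$. Expanding the square shows that
$$2S_h(x)=\frac1{q^2}\sum_{a\in\mathcal B}\Bigg(\sqrt{\frac{e_{h-1}(u+a)}{e_h(u)}}-\sqrt{\frac{f_{h-1}(u'+a)}{f_h(u')}}\Bigg)^2.\tag{1}$$
Hence $S_h\in[0,1]$. By induction $|\Gamma_h|\le m_h$ and $|\rho_h|\le1$, and $0\le\Gamma_h\le\Lambda$ for $h\ge1$.

Put $w_h=1-\rho_h$, $v_h=1-\Gamma_h/m_h$ and $F(w)=1-\kappa_1(1-w)$. For $h\ge1$, the recursion becomes
$$m_hw_h=m_hS_h+A(m_{h-1}v_{h-1}),\qquad v_h=F(w_h).\tag{2}$$

We have $F(0)=0$ and $F'(w)=\kappa_0(1-w)=1-\frac2\pi\arcsin\sqrt{w/2}$. So $F:[0,2]\to[0,1]$ is increasing, concave and $1$-Lipschitz. Let $\beta=2\sqrt2/(3\pi)$. From $s\le\arcsin s\le\pi s/2$ we get
$$w(1-\sqrt w)\le F(w)\le w-\beta w^{3/2},\qquad F'(w)\le1-\tfrac32\beta\sqrt w.\tag{3}$$
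The two upper bounds are equalities up to $O(w^{5/2})$ and $O(w^{3/2})$, respectively. Chords of $\arcsin$ with one endpoint in $[0,1/\sqrt2]$ have bounded slope, so
$$|F'(w)-F'(w')|=O\big(|\sqrt w-\sqrt{w'}|\big)\qquad\text{for }w\in[0,2],\ w'\in[0,1].\tag{4}$$

Fix $L$ and $x$. Let $W_k$ be the random walk from $0$ with uniform steps in $\mathcal B$, and put $X_h=x+W_{L-h}$. *Inside expectations and probabilities, a function with layer index $h$ and no argument is evaluated at $X_h$.* Unrolling the recursion for $B_h$ gives
$$\Pi^{(L)}(x)=\sum_{k=1}^{L-1}\mathbb E[R_k\Gamma_{L-k}],\qquad R_k=\prod_{j=L-k+1}^LF'(w_j(X_j)).\tag{5}$$
The variables $R_k\in[0,1]$ are non-increasing in $k$, and $0\le\Pi^{(L)}\le\Lambda L$. Since $\mathbb Em_{j-1}=\mathbb E[m_j(1-S_j)]$ and $v_h\le w_h$, we also have, for $1\le h\le L$,
$$|\mathbb E\Gamma_h-m_L(x)|\le\Lambda\Big(\mathbb Ew_h+\sum_{j=h+1}^L\mathbb ES_j\Big).\tag{6}$$

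The first two lemmas relate the defect to gradients.

**Lemma 1 (Defect and slopes).** *Let $p,p'\in\mathbb R^2$ and $\eta\ge|p|^2+|p'|^2$. Suppose that for all $a\in\mathcal B$,*
$$\Big|\frac{e_{h-1}(u+a)}{e_{h-1}(u)}-1-2\langle a,p\rangle\Big|\le\eta,\qquad\Big|\frac{f_{h-1}(u'+a)}{f_{h-1}(u')}-1-2\langle a,p'\rangle\Big|\le\eta .$$
*Then $\sqrt{S_h(x)}=\chi|p-p'|+O(\eta)$.*

*Proof.* The claim is trivial unless $\eta$ is below a small constant. Averaging over $a$ gives $e_h(u)=e_{h-1}(u)(1+O(\eta))$, and likewise for $f$. The two square roots in (1) are therefore $1+\langle a,p\rangle+O(\eta)$ and $1+\langle a,p'\rangle+O(\eta)$. The mean of $\langle a,p-p'\rangle^2$ over $\mathcal B$ is $\varsigma^2|p-p'|^2$. The triangle inequality in $\ell^2(\mathcal B)$ finishes the proof. ∎

**Lemma 2 (Slow variation).** *For each fixed $j$, the $j$-th order differences of $e_h$ and $f_h$ are $O(h^{-j/2})$.*

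*Moreover, let $L\ge4$ and $n\ge1$, and suppose these differences are $O(n^{-j})$ for $j\le3$ and $L/2-1\le h\le L$. This always holds with $n=\sqrt L$. Then for $L/2\le h\le L$, $0\le k\le L/2$ and $a\in\mathbb Z^2$,*
$$\sqrt{S_h}=\chi|g_h|+O(n^{-2}),\qquad\sqrt{S_{L-k}(x+a)}=\chi|g_L(x)|+O\Big(\frac{1+|a|}{n^2}+\frac k{n^3}\Big).\tag{7}$$

*Proof.* The coordinates of $W_h$ are independent. Each has a log-concave, hence unimodal, mass function with maximum $O(h^{-1/2})$. The total variation of such a function is twice its maximum, so $\nabla A^h$ has norm $O(h^{-1/2})$ on $\ell^\infty$. Splitting $A^h$ into $j$ nearly equal factors proves the first claim.

By the symmetry of $\mathcal B$, the operator $A-I$ is a linear combination of shifted second differences. Under the hypothesis, $g_h$ is therefore $O(n^{-1})$, and it changes by $O(n^{-2})$ per pixel and by $O(n^{-3})$ per layer. Lemma 1 with $p=g^y_{h-1}(u)$, $p'=g_{h-1}^z(u')$ and $\eta=O(n^{-2})$ now gives (7). ∎

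If the defect were a constant $\sigma\in[0,1]$, the spatially constant solutions of (2) would be the orbits of
$$G_\sigma(w)=\sigma+(1-\sigma)F(w).$$
We next compare the true solution with these orbits. We write $(\cdot)_\pm$ for positive and negative parts.

**Lemma 3 (Comparison).** *Let $1\le h_0\le h\le L$, $\bar w_{h_0}\in[0,2]$ and $\bar w_{j+1}=G_\sigma(\bar w_j)$. For either sign,*
$$\mathbb E(w_h-\bar w_h)_\pm\le\Lambda^2\Big(\mathbb E(w_{h_0}-\bar w_{h_0})_\pm+\sum_{j=h_0+1}^h\mathbb E|S_j-\sigma|\Big).$$

*Proof.* For $j>h_0$, equation (2) and $Am_{j-1}=m_j(1-S_j)$ give
$$m_j(w_j-\bar w_j)=m_j(S_j-\sigma)\big(1-F(\bar w_{j-1})\big)+A\big[m_{j-1}\big(F(w_{j-1})-F(\bar w_{j-1})\big)\big].$$
Since $F$ is increasing, $1$-Lipschitz and takes values in $[0,1]$,
$$m_j(w_j-\bar w_j)_\pm\le m_j|S_j-\sigma|+A\big[m_{j-1}(w_{j-1}-\bar w_{j-1})_\pm\big].$$
Evaluate at $X_j$, take expectations, iterate, and use $\Lambda^{-1}\le m_j\le\Lambda$. ∎

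Define $T(\sigma)=(\pi^2/(3\sigma))^{1/3}$. Note that $T(\chi^2g^2)=c_qg^{-2/3}$.

**Lemma 4 (Scalar orbits).** *Let $\bar w_k$ be the $k$-th iterate of a point of $[0,2]$ under $G_\sigma$.*

1. *For $k\ge1$, $\bar w_k\le4/(\beta k)^2+k\sigma$.*
2. *For small $\sigma>0$ and $T=T(\sigma)$, there is a fixed point $w_*\asymp T^{-2}$ with $F'(w_*)=1-1/T+O(T^{-3})$. For $k\ge T$, $|\bar w_k-w_*|=O(T^{-2}e^{-k/(2T)})$.*

*Proof.* By (3), $F(w)^{-1/2}\ge w^{-1/2}+\beta/2$ for $w>0$. This proves the first claim for $\sigma=0$. The general case follows because $G_\sigma\le F+\sigma$ and $F$ is increasing and $1$-Lipschitz.

Since $G_\sigma(0)>0$ and $G_\sigma\le1$, there is a fixed point $w_*\in(0,1]$. It satisfies $w_*-F(w_*)=\sigma(1-F(w_*))$. By (3), $\beta w_*^{3/2}\le\sigma$, and then $\beta w_*^{3/2}=\sigma(1+O(w_*))$. Thus $w_*=\frac{\pi^2}{2T^2}(1+O(T^{-2}))$, which gives the value of $F'(w_*)$.

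By concavity, every chord of $G_\sigma$ with an endpoint at $w_*$ has slope at most that of the chord from $0$. That slope is $1-\sigma/w_*$, and $\sigma/w_*\sim2/(3T)$. So each step contracts the distance to $w_*$ by a factor of at most $1-1/(2T)$. By the first claim, this distance is $O(T^{-2})$ at step $\lceil T\rceil$. ∎

## B Deep CNTK Before Pooling: Claims and Proof

We split the sum (5) into the top layers, which give the main term, and the remaining layers.

**Lemma 5 (Top layers).** *Let $\sigma>0$ be small, $T=T(\sigma)$, and let $K$ be an integer with $T\le K<L/2$. Put*
$$M=\frac KT,\qquad\eta=\frac1{2K\sigma}\sum_{j=L-2K+1}^L\mathbb E|S_j-\sigma|.$$
*Then*
$$\sum_{k=1}^K\mathbb E[R_k\Gamma_{L-k}]=m_L(x)\,T\,\big(1+O(M^3\eta+e^{-M/4}+M^2/T)\big).$$

*Proof.* Let $\delta=M\eta+e^{-M/2}$. Apply Lemma 3 with $h_0=L-2K$, using the orbit from $2$ for the positive part and the orbit from $0$ for the negative part. In both cases the initial term vanishes. Together with Lemma 4, this gives
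$$\mathbb E|w_j-w_*|=O(\delta/T^2)\qquad\text{for }L-K\le j\le L .$$
By (4) and $|\sqrt w-\sqrt{w_*}|\le|w-w_*|/\sqrt{w_*}$, we get $\mathbb E|F'(w_j)-F'(w_*)|=O(\delta/T)$. All factors of $R_k$ lie in $[0,1]$, so for $k\le K$,
$$\mathbb E|R_k-F'(w_*)^k|=O(M\delta).$$
By (6), $\mathbb E\Gamma_{L-k}=m_L(x)+O(M/T^2+\delta)$. The sum in the lemma is therefore
$$m_L(x)\sum_{k=1}^KF'(w_*)^k+O\big(K(M\delta+M/T^2)\big).$$
The geometric sum equals $T(1+O(1/T+e^{-M/2}))$ by Lemma 4. Substituting $K=MT$ completes the proof. ∎

**Lemma 6 (Remaining layers).** *For integers $k,\ell\ge2$ with $k+\ell\le L$,*
$$\mathbb ER_k\le\exp\Big(-\frac k{4\pi\Lambda\ell}\Big)+\frac4k\sum_{j=L-k-\ell+1}^L\Pr[S_j<\ell^{-3}].$$

*Proof.* Fix $j$ with $L-k<j\le L$. Define functions $b_i$ by $b_{j-\ell}=0$ and
$$m_ib_i=m_i\,\ell^{-3}\,\mathbf 1\{S_i\ge\ell^{-3}\}+(1-1/\ell)\,A(m_{i-1}b_{i-1}),\qquad j-\ell<i\le j .$$
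Since $Am_{i-1}\le m_i$, we have $b_i\le\ell^{-2}$. So (3) gives $F(b_i)\ge(1-1/\ell)b_i$, and induction on (2) gives $w_i\ge b_i$. Unrolling, and using $(1-1/\ell)^{\ell-1}\ge1/4$, we obtain the pointwise bound
$$w_j\ge\frac1{4\Lambda^2\ell^2}\cdot\frac1\ell\sum_{i=0}^{\ell-1}A^i\mathbf 1\{S_{j-i}\ge\ell^{-3}\}.$$

Call layer $j$ *bad* if $w_j(X_j)<1/(8\Lambda^2\ell^2)$. In that case $\frac1\ell\sum_iA^i\mathbf 1\{S_{j-i}<\ell^{-3}\}$ exceeds $1/2$ at $X_j$. By Markov's inequality,
$$\Pr[j\text{ is bad}]\le\frac2\ell\sum_{i=0}^{\ell-1}\Pr[S_{j-i}<\ell^{-3}].$$
Sum over $j$ and apply Markov's inequality again. The probability that more than $k/2$ layers are bad is at most the second term in the lemma. Otherwise, by (3), at least $k/2$ factors of $R_k$ are at most $1-1/(2\pi\Lambda\ell)$. ∎

**Proof of Theorem 1.** For bounded $L$ the claim follows from $0\le\Pi^{(L)}\le\Lambda L$ and $g=O(1)$. So let $L$ be large, and put
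$$\sigma=\chi^2g^2,\qquad T=T(\sigma)=c_qg^{-2/3},\qquad D=Lg^{4/3}\ge\log^4L .$$
The hypothesis gives $T=O(\sqrt L)$. Lemma 2 gives $g=O(L^{-1/2})$, so $D=O(L^{1/3})$ and $1/T=O(1/D)$. Since $gL\asymp D\sqrt T$, equation (7) with $n=\sqrt L$ gives, for $k\le L/2$,
$$\sqrt{S_{L-k}(X_{L-k})/\sigma}=1+O\Big(\frac{1+|W_k|+\sqrt k}{D\sqrt T}\Big).\tag{8}$$

Take $K=\lceil C_0T\log L\rceil$ for a large constant $C_0$. As $\mathbb E|W_k|^2=O(k)$, Lemma 5 applies with $M\asymp\log L$ and $\eta=O(\sqrt{\log L}/D)$. The first $K$ terms of (5) therefore sum to $m_L(x)T(1+O(\log^4L/D))$.

For the other terms take $\ell=\lceil T\rceil$, so that $\ell^{-3}<\sigma/3$. For $k\le2K$, equation (8) shows that $S_{L-k}<\ell^{-3}$ forces $|W_k|=\Omega(D\sqrt T)$. By Hoeffding's inequality this has probability $\exp(-\Omega(D^2/\log L))\le L^{-2}$. Lemma 6 gives $\mathbb ER_K=O(L^{-2})$ when $C_0$ is large enough. The terms with $k>K$ thus sum to at most $\Lambda L\,\mathbb ER_K=O(1/L)$. ∎

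## C Gradient Histograms: Claims and Proofs

The next lemma justifies averaging the singular formula. The images and the pair $x$ may now be random. The walk is independent of them, and expectations are over all of the randomness.

**Lemma 7 (Averaging).** *Consider a sequence of instances with a scale $\tau\to\infty$, $\tau=o(L)$. Let $\xi\ge0$ be a function of the images and of $x$. Suppose that:*

1. *$(m_L(x),\xi)$ converges in distribution to $(m,\xi_\infty)$, with $0<\xi_\infty<\infty$ almost surely.*
2. *For every fixed $N$, $\max_{0\le k\le N\tau}\mathbb E|\tau^3S_{L-k}-\xi|\to0$.*
3. *For some fixed $\alpha\in(0,1)$, $\Pr[S_j<\ell^{-3}]=O((\tau/\ell)^{9/8})$ uniformly for $(1-\alpha)L\le j\le L$ and $\tau\le\ell\le L$.*

*Then $\mathbb E\,\Pi^{(L)}(x)/\tau\to\mathbb E[m\,T(\xi_\infty)]<\infty$.*

*Proof.* For $\tau\le k\le\alpha L/2$, use Lemma 6 with $\ell=\lceil\tau(k/\tau)^{17/18}\rceil\le k$. Condition 3 gives
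$$\mathbb ER_k=O\big((k/\tau)^{-17/16}\big).$$
Since $R_k$ is non-increasing, this extends to $\tau\le k<L$ with a larger constant.

Split (5) at $K=\lceil N\tau\rceil$, where $N\ge1$. This writes $\Pi^{(L)}(x)/\tau$ as a head bounded by $2\Lambda N$ plus a nonnegative tail of mean $O(N^{-1/16})$. Since $N$ is arbitrary, $\Pi^{(L)}(x)/\tau$ is uniformly integrable.

Fix $Q>1$ and $N\ge T(1/Q)$. On the event $1/Q\le\xi\le Q$, apply Lemma 5 with $\sigma=\xi/\tau^3$. Then $T(\sigma)=\tau T(\xi)$ and $M=(1+o(1))N/T(\xi)$. By condition 2 and Markov's inequality, $\eta\to0$ in probability on this event. There the head equals
$$m_L(x)T(\xi)\big(1+O(e^{-N/(4T(1/Q))})\big)$$
up to a term that tends to zero in probability. Letting $N\to\infty$ and then $Q\to\infty$ shows, by condition 1, that $\Pi^{(L)}(x)/\tau$ converges in distribution to $mT(\xi_\infty)$. Uniform integrability gives convergence of the means to a finite limit. ∎

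For scenes, condition 3 comes from the following geometric estimate.

**Lemma 8 (Coincidences of gradients).** *Let $\mathbf g,\mathbf g':\mathbb T^2\to\mathbb R^2$ be $C^2$ maps with Jacobian determinants $J,J'$. Suppose neither determinant vanishes together with its gradient. Then for all $r>0$,*
$$\big|\{(\zeta,\zeta'):|\mathbf g(\zeta)-\mathbf g'(\zeta')|\le r\}\big|=O(r^{3/2}).$$
*One constant works for all maps in some $C^2$-neighborhoods of $\mathbf g$ and $\mathbf g'$.*

*Proof.* The matrix $\nabla\mathbf g$ never vanishes, since $J$ and $\nabla J$ would both vanish with it. Cover the torus by finitely many closed squares such that, on each, some entry of $\nabla\mathbf g$ and one of $J,\partial_1J,\partial_2J$ are bounded away from zero. These bounds persist in a $C^2$-neighborhood. Integrating along axis-parallel lines gives, for every $\gamma>0$ and every disc $U$ of radius $r$,
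$$|\{|J|\le\gamma\}|=O(\gamma),\qquad|\mathbf g^{-1}(U)|=O(r).\tag{9}$$
The same holds for $\mathbf g'$.

Let $V_\gamma=\{\gamma/2<|J|\le\gamma\}$. Take a maximal $c_0\gamma$-separated subset of $V_\gamma$, for a small constant $c_0$. The discs of radius $c_0\gamma/2$ around its points are disjoint and lie in $\{|J|\le2\gamma\}$. By (9) there are $O(1/\gamma)$ of them, and the concentric discs of radius $c_0\gamma$ cover $V_\gamma$.

At each center the least singular value of $\nabla\mathbf g$ is $\Omega(\gamma)$. On the surrounding disc, $\nabla\mathbf g$ varies by $O(c_0\gamma)$. For small $c_0$, the map $\mathbf g$ is therefore injective on the disc, with $|J|\ge\gamma/4$. By a change of variables, the disc meets $\mathbf g^{-1}(U)$ in area $O(r^2/\gamma)$. Summing over the discs and using (9),
$$|V_\gamma\cap\mathbf g^{-1}(U)|=O\big(\min\{r,\ r^2/\gamma^2\}\big).$$

Among the pairs in the lemma, those with $\zeta\in V_\gamma$ and $|J'(\zeta')|\le\gamma$ thus have measure $O(\min\{\gamma r,r^2/\gamma\})$. The sum over dyadic $\gamma$ is $O(r^{3/2})$. Up to a null set, this covers all pairs with $|J'(\zeta')|\le|J(\zeta)|$. Exchanging the two maps covers the rest. ∎

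**Proof of Theorem 2.** For $L/2-1\le h\le L$ and $j\le4$, the $j$-th differences of $e_h$ and $f_h$ are $O(d^{-j})$. For $t>0$ this is Lemma 2. For $t=0$ it holds because the energies are $C^4$, and $A$ commutes with differences and contracts $\ell^\infty$. So (7) holds with $n=d$.

*Interpolation.* Let $\varphi$ be the density of the sum of six independent uniform points of $[-\frac12,\frac12]^2$, and put
$$\tilde e_h(\zeta)=\sum_{u\in\mathbb Z^2}e_h(u)\,\varphi(d\zeta-u),\qquad\tilde{\mathbf g}^Y_h=\frac{\nabla\tilde e_h}{2\tilde e_h}.$$
By the differentiation rule for B-splines, each derivative of $\tilde e_h$ of order $j\le4$ is $d^j$ times a convex combination of the corresponding differences of $e_h$, taken within $O(1)$ pixels of $d\zeta$. Hence $\tilde e_h$ is bounded in $C^4$, and
$$e_h(\lfloor d\zeta\rfloor)=\tilde e_h(\zeta)+O(1/d),\qquad d\cdot g_h^y(\lfloor d\zeta\rfloor)=\tilde{\mathbf g}^Y_h(\zeta)+O(1/d).\tag{10}$$

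The Fourier coefficient of $\tilde e_h$ at $k\in\mathbb Z^2$ is
$$\hat\varphi(k/d)\cdot\mathbb E\,e^{2\pi i\langle k,W_h\rangle/d}\cdot d^{-2}\sum_{u\bmod d}E^Y(u/d)\,e^{-2\pi i\langle k,u\rangle/d}.$$
If $\varsigma^2h/d^2\to t'$, this tends to the corresponding coefficient of $E^Y_{t'}$. By Arzelà–Ascoli, $\tilde e_h\to E^Y_{t'}$ in $C^3$. When $t=0$ the only possible limit is $t'=0$. When $t>0$, the map $t'\mapsto E^Y_{t'}$ is continuous in $C^3$ near $t$.

It follows that, for some $\alpha\in(0,1/2)$ and all large $d$, every $\tilde{\mathbf g}^Y_h$ with $(1-\alpha)L\le h\le L$ lies in the neighborhood of $\mathbf g^Y_t$ given by Lemma 8. The same holds for $Z$.

*Averaging.* Take $x=(\lfloor d\zeta\rfloor,\lfloor d\zeta'\rfloor)$ for independent uniform $\zeta,\zeta'$. Then $\Theta^{(L)}_{cntk}=\mathbb E\,\Pi^{(L)}(x)$. We check the conditions of Lemma 7 with $\tau=d^{2/3}$ and $\xi=\chi^2d^2|g_L(x)|^2$.

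1. By (10), $m_L(x)\to\sqrt{E_t^Y(\zeta)E^Z_t(\zeta')}$ and $\xi\to\chi^2|\mathbf g_t^Y(\zeta)-\mathbf g^Z_t(\zeta')|^2$. The latter is almost surely positive by Lemma 8.
2. By (7), $d\sqrt{S_{L-k}(X_{L-k})}=\sqrt\xi+O((1+|W_k|)/d+k/d^2)$. The error tends to zero in $L^2$, uniformly for $k\le N\tau$, and $\xi$ is bounded.
3. Each $X_j$ is a uniform pair modulo $d$. By (7), $S_j<\ell^{-3}$ implies $d|g_j|=O((\tau/\ell)^{3/2}+1/d)$. Since $\ell\le L=O(d^2)$, we have $1/d=O((\tau/\ell)^{3/4})$. By (10), the two interpolated fields then agree to within $O((\tau/\ell)^{3/4})$. By Lemma 8 this has probability $O((\tau/\ell)^{9/8})$.

Since $T(\chi^2g^2)=c_qg^{-2/3}$, the limit in Lemma 7 is the stated integral. ∎

**Lemma 9 (Regularity is generic).** *Let $\mathcal P$ be the space of real trigonometric polynomials of degree at most one in each variable. Let $E$ be the energy of a scene as in Definition 4.1, and assume $E\in C^\infty$ if $t=0$. For almost every sufficiently small $P\in\mathcal P$, scenes with energy $E+P$ are regular at $t$.*

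*Proof.* Gaussian blur maps $\mathcal P$ onto itself. At any point, $\mathcal P$ contains a function with zero value, zero gradient and any prescribed Hessian. So $(\zeta,P)\mapsto\nabla^2\log(E+P)_t(\zeta)$ is a smooth submersion into the symmetric $2\times2$ matrices.

By the parametric transversality theorem [GP74], for almost every $P$ the resulting map of $\zeta$ is transverse to any given submanifold. Transversality to $\{0\}$, which has codimension three, means that the Hessian never vanishes. Transversality to $\{\det=0\}\setminus\{0\}$ then means that $\nabla J\ne0$ wherever $J=0$. ∎

**Proof of Theorem 3.** Let $Q$ bound $|\mathbf g_t^Y|$ for all of the scenes. By (10), for large $d$ the bin of the pixel $\lfloor d\zeta\rfloor$ lies within $2\delta$ of $\mathbf g_t^Y(\zeta)$.

Write $r=|\mathbf g^Y_t(\zeta)-\mathbf g_t^Z(\zeta')|$. The entry of $\mathbf M$ at the two bins differs from $r^{-2/3}$ by $O(r^{-2/3}\min\{1,\delta/r\})$. By Lemma 8, the integral of this error over $\zeta,\zeta'$ is bounded by the dyadic sums
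$$O\Big(\sum_{r\le\delta}r^{5/6}+\sum_{r>\delta}\delta r^{-1/6}\Big)=O(\delta^{5/6}).$$
The weights $\sqrt{e_L}$ converge uniformly, and the limit in Theorem 2 is positive. So a small multiple of $\epsilon^{6/5}$ is a suitable $\delta$, and $s^*=O(\epsilon^{-12/5})$.

For the runtime, computing $e_0$ costs $O(cd^2)$. The FFTs and the $L$-th powers of the Fourier multipliers cost $O(d^2\log d)$, because $L=O(d^2)$. The final product costs $O((s^*)^2)$. ∎

## D The Knee: Claims and Proof

We first find the continuum limit of the scalar orbits. For $\varkappa\ge0$, consider
$$\omega'=\varkappa-\beta\omega^{3/2}.\tag{11}$$
Let $\omega_Q$ be the solution with $\omega_Q(0)=Q\ge0$. Since $\omega^{-3/2}$ is integrable at infinity, separation of variables gives a unique solution $\omega_\infty$ with $\omega_\infty(0+)=\infty$. It is decreasing. For large $Q$ we have $\omega_Q(r)=\omega_\infty(r+r_Q)$, where $r_Q\downarrow0$ as $Q\to\infty$.

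**Lemma 10 (Continuum limit).** *Let $L\to\infty$ with $L^3\sigma\to\varkappa$, and let $\bar w_{j+1}=G_\sigma(\bar w_j)$. Put $\omega=\omega_0$ if $\bar w_1=0$, and $\omega=\omega_\infty$ if $\bar w_1$ is a fixed number in $(0,2]$. Then for each $r_0>0$,*
$$\max_{r_0L\le j\le L}|L^2\bar w_j-\omega(j/L)|\to0 .$$

*Proof.* First let $\bar w_1=Q/L^2$. Since $\bar w_{j+1}\le\bar w_j+\sigma$, the numbers $a_j=L^2\bar w_j$ stay bounded for $j\le L$. By the expansion of $F$,
$$a_{j+1}=a_j+L^{-1}\big(\varkappa-\beta a_j^{3/2}+o(1)\big).$$
This is Euler's scheme for (11), whose right side is locally Lipschitz. It converges uniformly to $\omega_Q$. The case $Q=0$ is the first claim.

Now let $\bar w_1>0$ be fixed. Since $G_\sigma$ is increasing, $a_j\ge\omega_Q(j/L)-o(1)$ for every $Q$. Letting $Q\to\infty$ gives the lower bound. For the upper bound, fix $0<\delta<r_0$. By Lemma 4, $a_{\lceil\delta L\rceil}$ is bounded. Restarting there gives $a_j\le\omega_\infty(j/L-\delta)+o(1)$ for $j\ge r_0L$. Let $\delta\to0$. ∎

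**Proof of Theorem 4.** Since $0\le\Pi^{(L)}/L\le\Lambda$, it suffices to find the limit at $x=(\lfloor d\zeta\rfloor,\lfloor d\zeta'\rfloor)$ for almost every $(\zeta,\zeta')$. We may assume that $Y$ and $Z$ are $C^1$ near these points. Put
$$\Delta=\big|\nabla\log\|Y\|(\zeta)-\nabla\log\|Z\|(\zeta')\big|,\qquad\sigma=\frac{\chi^2\Delta^2}{d^2},\qquad s=\frac{\lambda\Delta^{2/3}}{3c_q}.$$
Then $L^3\sigma\to\varkappa=9\pi^2s^3$.

*The defect.* The value $\Pi^{(L)}(x)$ involves only pixels within distance $O(L)=o(d)$ of $x$. Uniformly over these pixels and over $h\le L$, we have $e_h=E^Y(\zeta)+o(1)$ and $\nabla e_h=\nabla E^Y(\zeta)/d+o(1/d)$, and likewise for $f_h$. Lemma 1 gives $S_j=\sigma+o(d^{-2})$ along every walk. As $L^3=O(d^2)$,
$$\sum_{j=1}^L\mathbb E|S_j-\sigma|=o(L^{-2}).$$

*The first layer.* The function $v_0$ is half the squared distance between the two hues. If the hues at $\zeta,\zeta'$ differ, then by (2) $w_1$ is bounded below by a constant $c_0\in(0,1]$ along every walk. We use the orbits from $c_0$ and from $2$, and set $\omega=\omega_\infty$.

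Suppose instead that the hues agree. The derivative of a $C^1$ map vanishes almost everywhere on its zero set. Applying this to the difference of the hues, as a function of $(\zeta,\zeta')$, we may assume that $v_0(x+a)=o((1+|a|^2)/d^2)$ uniformly for $|a|\le qL$. Then (2) gives $\mathbb Ew_1=O(d^{-2})+o(L/d^2)=o(L^{-2})$. We use the orbit from $0$, and set $\omega=\omega_0$.

*The limit.* In both cases, Lemmas 3 and 10 give $\mathbb E|L^2w_j-\omega(j/L)|\to0$ uniformly for $r_0L\le j\le L$. By (4) and $|\sqrt w-\sqrt{w'}|\le\sqrt{|w-w'|}$,
$$\mathbb E\big|F'(w_j)-F'(\omega(j/L)/L^2)\big|=o(1/L).$$
By (6), $\mathbb E\Gamma_j\to\|Y(\zeta)\|\|Z(\zeta')\|$ uniformly in the same range. The layers below $r_0L$ contribute at most $\Lambda r_0L$ to (5). Letting $r_0\to0$, we obtain
$$\frac{\Pi^{(L)}(x)}L\to\|Y(\zeta)\|\,\|Z(\zeta')\|\int_0^1\exp\Big(-\tfrac32\beta\int_r^1\sqrt\omega\Big)\,dr .$$

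*Evaluation.* If $s=0$, then $\omega_0=0$ and $\omega_\infty(r)=4/(\beta r)^2$. The integral is $1$ in the first case and $\int_0^1r^3dr=1/4$ in the second.

If $s>0$, substitution in (11) shows that $\omega(r)=9\pi^2s^2/(2\psi(sr)^2)$, with $\psi=\psi_=$ for $\omega_0$ and $\psi=\psi_{\ne}$ for $\omega_\infty$. The integral becomes $p(s)/s$, where
$$p(s)=\int_0^s\exp\Big(-\int_r^s\frac3\psi\Big)\,dr .$$
This function solves $p'=1-3p/\psi$ with $p(0+)=0$. The solution is unique, because the distance between two solutions is non-increasing. Using $\psi''=-3\psi^2\psi'$, one checks that
$$\frac{\psi-s\psi'}{3\psi^3}=\frac s3+\frac{\psi-s}{3\psi^3}$$
solves the same equation. It tends to zero as $s\to0$, since $\psi_{\ne}(s)=s+O(s^4)$ and $\psi_=(s)\to\infty$. Hence $p(s)/s=\mathcal K_*(s)$. ∎

## E Random Textures: Proof

**Proof of Theorem 5.** The variable $\Pi^{(L)}(u,u')$ is at most $\Lambda L$ and depends only on pixels within $O(L)$ of $u$ or $u'$. Hence $\operatorname{Var}\Theta^{(L)}_{cntk}=O(L^4/d^2)=O(1)$. Pairs whose two neighborhoods overlap contribute $O(L^3/d^2)=o(1)$ to the kernel. It therefore suffices to find $\mathbb E\,\Pi^{(L)}(x)$ for a fixed $x$ and two independent i.i.d. images on $\mathbb Z^2$.

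Let $P_h$ be the law of $W_h$. On $[-\pi,\pi]^2$, the characteristic function of $P_1$ has modulus at most $e^{-\Omega(|k|^2)}$ and equals $1-\varsigma^2|k|^2/2+O(|k|^4)$. By Parseval's identity, the $j$-th differences of $P_h$ have $\ell^2$ norm $O(h^{-(j+1)/2})$, and
$$h^2\langle\nabla_iP_h,\nabla_{i'}P_h\rangle\to\frac1{4\pi^2}\int_{\mathbb R^2}k_ik_{i'}\,e^{-\varsigma^2|k|^2}dk=\frac{\mathbf 1\{i=i'\}}{8\pi\varsigma^4}.\tag{12}$$
Fourier inversion also gives $\|\nabla P_h\|_\infty=O(h^{-3/2})$.

Write $O_*(\cdot)$ for a bound that holds in every moment norm, with a constant depending on the moment. By Hoeffding's inequality, the $j$-th differences of $e_h-\bar e$ and $f_h-\bar f$ at any given pixel are $O_*(h^{-(j+1)/2})$. Define the linearized field
$$\bar g_h(x)=\frac{\nabla e_h(u)}{2\bar e}-\frac{\nabla f_h(u')}{2\bar f}.$$
For $L/2-1\le h\le L$, we have $g_h-\bar g_h=O_*(L^{-3/2})$. The field $\bar g_h$ changes by $O_*(L^{-3/2})$ per pixel and by $O_*(L^{-2})$ per layer. Lemma 1 applies with $p=g^y_{h-1}(u)$, $p'=g^z_{h-1}(u')$ and $\eta=O_*(L^{-3/2})$. For $L/2\le h\le L$ it gives
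$$L\sqrt{S_h}=\chi|L\bar g_h|+O_*(L^{-1/2}).\tag{13}$$

We check the conditions of Lemma 7 with $\tau=L^{2/3}$, $\alpha=1/2$ and $\xi=\chi^2|L\bar g_L(x)|^2$.

1. We have $m_L(x)\to\sqrt{\bar e\bar f}$ in probability. The vector $L\bar g_L(x)$ is a sum of independent centered terms of size $O(L^{-1/2})$. By (12) and the central limit theorem, it converges in distribution to $\mathcal N(0,VI_2)$, where $V=(\nu_y+\nu_z)/(32\pi\varsigma^4)$.
2. For $k\le N\tau$, the walk moves $O_*(L^{1/3})$ pixels. So $L\sqrt{S_{L-k}(X_{L-k})}=\sqrt\xi+O_*(L^{-1/6})$, while $\sqrt\xi=O_*(1)$.
3. By stationarity, $S_j(X_j)$ has the law of $S_j(x)$. The Berry–Esseen theorem for one coordinate gives $\Pr[|L\bar g_j|\le r]=O(r+L^{-1/2})$. Put $\delta=(\tau/\ell)^{3/2}\in[L^{-1/2},1]$, so that $S_j<\ell^{-3}$ means $L\sqrt{S_j}<\delta$. By its fourth moment, the error in (13) exceeds $\delta^{3/4}$ with probability $O(\delta)$. Hence $\Pr[S_j<\ell^{-3}]=O(\delta^{3/4})=O((\tau/\ell)^{9/8})$.

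The squared norm of an $\mathcal N(0,VI_2)$ vector is $2V$ times a standard exponential variable. Lemma 7 therefore gives
$$\frac{\mathbb E\,\Pi^{(L)}(x)}{L^{2/3}}\to c_q\sqrt{\bar e\bar f}\,(2V)^{-1/3}\,\Gamma(2/3).$$
Since $c_q^3/(2V)=8\pi^3(q^2-1)/(9(\nu_y+\nu_z))$, this is the stated limit. ∎
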